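\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sR}{\mathsf{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries When does optimize-then-constrain give optimal e-variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}

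\begin{document}
\maketitle

\begin{abstract}
Saha and Ramdas showed that growth-rate optimal e-variables under structural constraints can often be obtained by transforming the likelihood ratio of a least favorable distribution (LFD) pair. Their theorem assumes that such a pair exists and that its constrained optimizer is monotone in the likelihood ratio. We prove that the first assumption is necessary. For arbitrary composite hypotheses, a mutually absolutely continuous pair is least favorable \emph{if and only if}, for every choice of lower and upper bounds, some clipped multiple of its likelihood ratio is an optimal e-variable within those bounds. We remove the second assumption for every constraint that restricts only the closed convex hull of the conditional laws of the e-variable. This covers pure, approximate, R\'enyi and Gaussian local privacy with arbitrary output alphabets, multilevel quantization, boundedness, and their combinations. Finally, a convex integral constraint always reduces to the LFD pair if and only if its penalty is non-decreasing.
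\end{abstract}

\section{Introduction}
Evidence against a set of distributions $\cP_0$ can be reported through an e-variable, that is, a statistic $E\ge0$ satisfying
\[
\EE_P[E]\le 1\qquad\text{for all }P\in\cP_0 .
\]
Against an alternative $\cP_1$, one usually looks for an e-variable that maximizes $\inf_{Q\in\cP_1}\EE_Q[\log E]$. A maximizer is called growth-rate optimal in the worst case, or GROW \citep{ghk}. In applications the maximization is often restricted, because $E$ must be private, quantized or bounded, or must have small moments.

\citet{sr26} proposed an \emph{optimize-then-constrain} principle for these problems. Their main result, Theorem~6.1, has two hypotheses: there is a least favorable distribution (LFD) pair, and the constrained optimizer for that pair is a non-decreasing function of its likelihood ratio. The conclusion is that this optimizer also solves the constrained composite problem. (A revised version of their paper adds a compatibility assumption, which matters for constraints that depend on the distribution.) They handle local privacy separately, for pure privacy and binary outputs. They also give one example without an LFD pair in which no clipped multiple of the unconstrained optimizer is optimal. They leave the following question open:
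\emph{for which hypotheses, and for which constraints, is the principle true?}

Our answer is that \emph{clipping the likelihood ratio of a mutually absolutely continuous pair is optimal for all bounds exactly when the pair is least favorable, and in that case the principle holds for a large class of constraints with no monotonicity assumption.}

\subsection{Background and related work}
Throughout, $\cP_0$ and $\cP_1$ are arbitrary sets of probability measures on a measurable space $\cX$. We fix $P_0^*\in\cP_0$ and $P_1^*\in\cP_1$ with $P_1^*\ll P_0^*$, and a version $L:\cX\to[0,\infty)$ of $dP_1^*/dP_0^*$. We write $\EE_0,\EE_1$ for expectations under $P_0^*,P_1^*$, and $[t]_a^b=\min(b,\max(a,t))$. An integral whose negative part diverges is set to $-\infty$. We use the stochastic ordering form of the definition of \citet{huber}.

\begin{definition}
$(P_0^*,P_1^*)$ is an \emph{LFD pair} if, for all $t\ge0$, $P\in\cP_0$ and $Q\in\cP_1$,
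\[
P(L>t)\le P_0^*(L>t),\qquad Q(L>t)\ge P_1^*(L>t).
\]
\end{definition}
For an LFD pair, every non-decreasing $f$ therefore satisfies
\begin{equation}\label{eq:dom}
\EE_P[f(L)]\le\EE_0[f(L)]\quad(P\in\cP_0),\qquad
\EE_Q[f(L)]\ge\EE_1[f(L)]\quad(Q\in\cP_1).
\end{equation}
Such pairs exist for 2-alternating capacities \citep{hs}, and their likelihood ratio is GROW \citep{sr25}. The use of \eqref{eq:dom} to pass from a monotone solution for the pair to the composite problem is the argument of \citet{sr26}, and it is also the last step of our sufficiency proofs. Without LFD pairs, optimal growth is described by the numeraire \citep{lrr} and by the duality theorem of \citet{ram}. These works do not address whether a constrained solution is a transformation of the unconstrained one.

Earlier characterizations of least favorability vary the objective. An LFD pair minimizes all $f$-divergences simultaneously; see \citet{hs} and the survey of \citet{fzp}. The closest result to our converse is due to \citet{schied05}. In a complete market, which corresponds to a simple null, he characterizes the least favorable measure as the one to which robust utility maximization reduces for every utility function. We keep the logarithmic utility, allow both hypotheses to be composite, and assume only that the optimizer has a certain form.

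For quantization, likelihood ratio quantizers are optimal for simple hypotheses \citep{tsitsiklis}, and \citet{vbp} reduce robust decentralized detection to LFD pairs. For pure local privacy and simple hypotheses on a finite set, optimal mechanisms were studied by \citet{kov} and \citet{pensia}. \citet{ghazi} showed that one can take randomized response applied to blocks of the sorted likelihood ratio. Together with \eqref{eq:dom}, their theorem would give the case of Corollary~\ref{cor:ldp} with pure privacy and finite alphabets. \citet{jacobsen} study e-values for simple hypotheses under central privacy, which we do not consider.

Rearranging a payoff along a likelihood ratio is a classical device in portfolio choice \citep{dybvig,schied04}. The fact that rearrangement preserves pointwise bounds is used in statistics by \citet{cfg}. We apply both ideas to the conditional laws of a randomized e-variable.

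\subsection{Our contribution}
\begin{enumerate}
\item \textbf{The LFD assumption is necessary.} Theorem~\ref{thm:iff} shows that, for a mutually absolutely continuous pair, optimality of clipping is equivalent to least favorability. No convexity, compactness or common dominating measure is assumed for $\cP_0$ and $\cP_1$. So every such pair that is not least favorable yields a counterexample of the kind found by \citet{sr26}.
\item \textbf{The monotonicity assumption can be removed.} Theorem~\ref{thm:menu} proves the principle for what we call menu constraints, and gives existence of an optimizer under mild conditions. In particular, Theorem~2.4 of \citet{sr26} extends from binary outputs and pure privacy to arbitrary outputs and any local privacy notion defined by $f$-divergences.
\item \textbf{The admissible convex penalties are the non-decreasing ones.} Theorem~\ref{thm:rearr} allows any number of monotone integral constraints to be imposed together with pure privacy, quantization and boundedness. Proposition~\ref{prop:penalty} shows that the reduction to the pair can fail for every other convex penalty.
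\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:menu} treats privacy, quantization and boundedness, and Section~\ref{sec:integral} treats integral constraints. Section~\ref{sec:converse} characterizes the hypotheses. Section~\ref{sec:discussion} discusses the limits of these results, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}, and two counterexamples are in Appendix~\ref{app:examples}.

\section{Privacy, quantization and boundedness constraints}\label{sec:menu}
Privacy requires randomization, so we allow randomized statistics. Let $\Delta$ be the set of probability measures on $[0,\infty]$, which is compact and metrizable in the weak topology. A statistic $E$ is specified by a Markov kernel $x\mapsto K_x\in\Delta$, where $K_x$ is the law of $E$ given $X=x$. Put
\[
g(\rho)=\int y\,\rho(dy),\qquad h(\rho)=\int\log y\,\rho(dy).
\]
Then $\EE_P[E]=\int g(K_x)\,P(dx)$. We define the growth rate as $\EE_Q[\log E]=\int h(K_x)\,Q(dx)$, which agrees with the ordinary expectation whenever the latter exists.

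\begin{definition}
A \emph{menu} is a nonempty closed convex subset of $\Delta$. A \emph{menu constraint} is any family $\fM$ of menus. A statistic obeys $\fM$ if there is one $\cM\in\fM$ with $K_x\in\cM$ for all $x$. The constraint is \emph{closed} if $\fM$ is closed in the Hausdorff metric. We write $\cE_\fM(\cP)$ for the set of e-variables for $\cP$ that obey $\fM$.
\end{definition}

The statistician thus chooses a menu, and then assigns a law from it to each observation. The set $\cE_\fM(\cP)$ need not be convex. Any combination of the following requirements is a closed menu constraint (Lemma~\ref{lem:examples}).
\begin{enumerate}
\item \textbf{Range:} $E$ takes values in a given closed subset of $[0,\infty]$, such as $[c_1,c_2]$ or a finite grid.
\item \textbf{Quantization:} $E$ takes at most $k$ values, which may be chosen freely.
\item \textbf{Local privacy:} $D(K_x\|K_{x'})\le\eta$ for all $x,x'$, where $D$ is an $f$-divergence and $\eta\ge0$.
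\end{enumerate}
The choice $D(\rho\|\rho')=\sup_B\{\rho(B)-e^\varepsilon\rho'(B)\}$ and $\eta=\delta$ gives $(\varepsilon,\delta)$-local differential privacy (LDP), and $\delta=0$ gives $\varepsilon$-LDP. R\'enyi privacy is a bound on a power divergence. Gaussian privacy is a collection of $(\varepsilon,\delta)$ bounds \citep{drs}.

For a menu $\cM$ with $z_\cM=\min_\cM g<\infty$, define
\begin{equation}\label{eq:frontier}
H(z)=\max\{h(\rho):\rho\in\cM,\ g(\rho)\le z\},\qquad z\in[z_\cM,\infty).
\end{equation}
By Lemma~\ref{lem:frontier}, the maximum is attained at a law $\rho_z$ that can be chosen measurably in $z$. This law depends on the menu but not on the hypotheses.

\begin{theorem}\label{thm:menu}
Let $(P_0^*,P_1^*)$ be an LFD pair and let $\fM$ be any menu constraint.
\begin{itemize}
\item[(i)] Let $E\in\cE_\fM(\{P_0^*\})$ have its conditional laws in $\cM\in\fM$. There is a non-decreasing $\psi:[0,\infty)\to[z_\cM,\infty)$ with $\EE_0[\psi(L)]\le1$ such that the statistic $E'$ with conditional laws $\rho_{\psi(L(x))}$ belongs to $\cE_\fM(\cP_0)$ and
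\[
\inf_{Q\in\cP_1}\EE_Q[\log E']=\EE_1[\log E']\ge\EE_1[\log E].
\]
\item[(ii)] The composite problem has the same value as the problem for the pair:
\[
\sup_{E\in\cE_\fM(\cP_0)}\ \inf_{Q\in\cP_1}\EE_Q[\log E]=\sup_{E\in\cE_\fM(\{P_0^*\})}\EE_1[\log E].
\]
\item[(iii)] If $\fM$ is closed, $\cE_\fM(\{P_0^*\})\ne\emptyset$ and $\kl(P_1^*\|P_0^*)<\infty$, then one e-variable of the form in (i) attains both suprema.
\end{itemize}
\end{theorem}

The optimal e-variable is therefore a random transformation of $L$. One computes $L$, converts it monotonically into a budget $\psi(L)$ for the conditional mean, and draws from the best law in the menu within that budget.

For a mechanism $R$, meaning a Markov kernel from $\cX$ to some measurable space, write $PR$ for the law of its output when $X\sim P$.

\begin{corollary}\label{cor:ldp}
Let $(P_0^*,P_1^*)$ be an LFD pair. Let $\mathcal D$ consist of all mechanisms that satisfy a given collection of local privacy bounds, with either arbitrary output spaces or at most $k$ outputs. Then
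\[
\sup_{R\in\mathcal D}\ \inf_{P\in\cP_0,\,Q\in\cP_1}\kl(QR\|PR)=\sup_{R\in\mathcal D}\kl(P_1^*R\|P_0^*R),
\]
and this is the optimal worst-case growth rate under the same constraints. If $\kl(P_1^*\|P_0^*)<\infty$, both suprema are attained by a mechanism that depends on $x$ only through $L(x)$.
\end{corollary}

\section{Integral constraints}\label{sec:integral}
A bound such as $\EE_P[E^2]\le C$ for all $P\in\cP_0$ involves the law of the data, so it is not a menu constraint. To preserve such bounds we need to control the whole distribution of $E$. The next theorem does this while retaining pure privacy.

\begin{theorem}\label{thm:rearr}
Let $(P_0^*,P_1^*)$ be an LFD pair. For every statistic $E$ there is a statistic $E^\uparrow$, whose conditional law is a stochastically non-decreasing function of $L(x)$, with the following properties.
\begin{itemize}
\item[(i)] For all $s\ge0$, $P\in\cP_0$ and $Q\in\cP_1$,
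\[
P(E^\uparrow>s)\le P_0^*(E>s),\qquad Q(E^\uparrow>s)\ge P_1^*(E>s).
\]
\item[(ii)] If $E$ is $\varepsilon$-LDP, then so is $E^\uparrow$.
\item[(iii)] If $E$ takes values in a closed subset of $[0,\infty]$, then $E^\uparrow$ takes values in the same set.
\end{itemize}
\end{theorem}

In the following corollary, expectations are integrals against the law of $E$.

\begin{corollary}\label{cor:integral}
Let $(P_0^*,P_1^*)$ be an LFD pair. Let $\cE'(\cP_0,\cP_1)$ be the set of e-variables for $\cP_0$ that satisfy a given combination of $\varepsilon$-LDP, range and quantization constraints, together with any collection of inequalities
\[
\sup_{P\in\cP_0}\EE_P[\phi_i(E)]\le C_i,\qquad\inf_{Q\in\cP_1}\EE_Q[\chi_j(E)]\ge C_j',
\]
where the $\phi_i$ and $\chi_j$ are non-decreasing. For every non-decreasing utility $U$,
\begin{equation}\label{eq:value}
\sup_{E\in\cE'(\cP_0,\cP_1)}\ \inf_{Q\in\cP_1}\EE_Q[U(E)]=\sup_{E\in\cE'(\{P_0^*\},\{P_1^*\})}\EE_1[U(E)].
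\end{equation}
If $E$ attains the right side, then $E^\uparrow$ attains the left side.
\end{corollary}

Examples include bounds on positive moments or upper tails under the null, and bounds on negative moments or lower tails under the alternative. Among convex penalties, monotonicity is exactly the condition needed.

\begin{proposition}\label{prop:penalty}
Let $\phi:(0,\infty)\to\mathbb R$ be convex, extended to $[0,\infty]$ by its limits. Take $U=\log$ and impose the single constraint $\sup_{P\in\cP_0}\EE_P[\phi(E)]\le C$. Then \eqref{eq:value} holds for every $C$ and every problem with an LFD pair if and only if $\phi$ is non-decreasing.
\end{proposition}

For instance, the reduction always holds for $\phi(y)=y^2$, but it can fail for $\phi(y)=(y-1)^2$ and for $\phi(y)=y\log y$.

\section{Characterization of the composite testing problems}\label{sec:converse}
We now drop the assumption that $(P_0^*,P_1^*)$ is least favorable, and ask only that the principle hold for boundedness constraints. We use the formulation that \citet{sr26} test in their counterexample: the optimizer should be a clipped multiple of $L$. For these constraints randomization is irrelevant, by Jensen's inequality.

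\begin{theorem}\label{thm:iff}
Let $\cP_0$ and $\cP_1$ be arbitrary, and let $P_0^*\in\cP_0$ and $P_1^*\in\cP_1$ be mutually absolutely continuous. The following are equivalent.
\begin{itemize}
\item[(a)] $(P_0^*,P_1^*)$ is an LFD pair.
\item[(b)] For all $0<c_1<1<c_2<\infty$ there is $\lambda\in(0,\infty)$ such that $[L/\lambda]_{c_1}^{c_2}$ is an e-variable for $\cP_0$ and maximizes $\inf_{Q\in\cP_1}\EE_Q[\log E]$ among all $[c_1,c_2]$-valued e-variables for $\cP_0$.
\end{itemize}
In particular, (b) implies the conclusions of Theorems~\ref{thm:menu} and~\ref{thm:rearr} and of their corollaries.
\end{theorem}

The implication from (a) to (b) is due to \citet[Theorems~4.1 and~6.1]{sr26}. The converse is the new part. Condition (b) does not require $\lambda$ to be the normalizing constant under $P_0^*$, nor the optimal value to equal that of the pair. It does not even assume that $L$ is an e-variable. A priori, the worst-case distributions under both hypotheses could change with $(c_1,c_2)$.

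To rule this out, the proof studies the worst-case errors of the likelihood ratio tests, $\alpha(t)=\sup_PP(L>t)$ and $\beta(t)=\sup_QQ(L\le t)$, with the suprema taken over suitable closures. It combines them into the function
\[
\Phi(t)=\beta(t)+t\alpha(t)-\int_0^t\alpha(s)\,ds,
\]
which vanishes identically for an LFD pair. A minimax argument shows that optimality of clipping forces a one-sided inequality on each clipping interval. These inequalities give a maximum principle, from which $\Phi\le0$. A Gr\"onwall argument then gives (a).

In regular finite problems no pair needs to be specified, and no other statistic can replace $L$.

\begin{corollary}\label{cor:finite}
Let $\cX$ be finite, and let $\cP_0,\cP_1$ be nonempty compact convex sets of strictly positive probability vectors. There is a function $T:\cX\to(0,\infty)$ for which (b) holds with $T$ in place of $L$ if and only if an LFD pair exists.
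\end{corollary}

\section{Discussion}\label{sec:discussion}
\paragraph{Mutual absolute continuity.}
This hypothesis cannot be removed from Theorem~\ref{thm:iff}. Proposition~\ref{prop:zero} gives a three-point problem with $P_1^*\ll P_0^*$ in which (b) holds and (a) fails.

\paragraph{Combining the two kinds of constraints.}
Corollary~\ref{cor:integral} combines moment bounds with three particular menu constraints. It does not extend to all menu constraints, as Proposition~\ref{prop:mix} shows. We do not know whether it extends to approximate privacy.

\paragraph{Transformations other than clipping.}
Theorem~\ref{thm:iff} concerns the transformation that is optimal for simple hypotheses, up to a free scale. A transformation tailored to the composite problem can succeed without an LFD pair. Consider the counterexample of \citet{sr26}, where the null is $\EE[X]\le m$ on $[0,1]$. One- and two-point null laws show that every e-variable is at most $1+\gamma(X-m)$ for some $\gamma\ge0$. Hence every $[c_1,c_2]$-valued e-variable is dominated by one of the form $\min(c_2,1+\gamma(X-m))$. This is still a non-decreasing function of the unconstrained optimizer, which is an increasing affine function of $X$ \citep[Section~5.2]{lrr}. We do not characterize this weaker property.

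\section{Conclusion}\label{sec:conclusion}
For a mutually absolutely continuous pair, least favorability is necessary and sufficient for clipping to solve every bounded problem. Once it holds, the same likelihood ratio suffices under every menu constraint, including all local privacy notions defined by $f$-divergences, and under monotone integral constraints. It remains open to describe the problems in which some monotone transformation of the unconstrained optimizer, chosen with knowledge of the full hypotheses, is always optimal.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{Omitted proofs from Section~\ref{sec:menu}}

\begin{lemma}\label{lem:examples}
Any combination of range, quantization and local privacy requirements is a closed menu constraint.
\end{lemma}
\begin{proof}
Each requirement is a property of the set $\{K_x:x\in\cX\}$ that passes to subsets. Let $\fM$ be the family of menus having all the required properties. It suffices to show that each property passes to closed convex hulls and to Hausdorff limits.

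For a range, this holds because the laws carried by a closed set form a closed convex set. The same fact handles hulls for quantization. For limits, pass to a subsequence along which the $k$ carrying points converge in $[0,\infty]$; their limits carry every law in the limiting menu. For privacy, $f$-divergences are jointly convex and weakly lower semicontinuous. Convexity gives
\[
D\Big(\sum_ia_i\rho_i\,\Big\|\,\sum_jb_j\rho_j\Big)\le\sum_{i,j}a_ib_jD(\rho_i\|\rho_j)
\]
for probability vectors $a,b$. Lower semicontinuity handles closures and limits.
\end{proof}

\begin{lemma}\label{lem:frontier}
For each $z<\infty$, the set $\{g\le z\}$ is compact and $h$ is upper semicontinuous on it. The maximum in \eqref{eq:frontier} is attained by a Borel map $z\mapsto\rho_z$. The function $H$ takes values in $[-\infty,\infty)$, is concave and non-decreasing, and satisfies $H(z)\le\log z$.
\end{lemma}
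\begin{proof}
The map $g$ is lower semicontinuous, which gives compactness. The maps $h_n(\rho)=\int\log(y\wedge n)\,\rho(dy)$ are upper semicontinuous, and $h_n\le h\le h_n+z/n$ on $\{g\le z\}$. So $h=\inf_n(h_n+z/n)$ is upper semicontinuous there, and the maximum is attained.

Monotonicity of $H$ is clear. Concavity holds because $g$ and $h$ are affine on $\{g<\infty\}$ and $\cM$ is convex. The upper bound is Jensen's inequality. Finally, the set
\[
\{(z,\rho):z\ge z_\cM,\ \rho\in\cM,\ g(\rho)\le z,\ h(\rho)\ge H(z)\}
\]
is Borel and has nonempty compact sections. A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selector \citep[Theorem~18.18]{kechris}.
\end{proof}

We next record the rearrangement facts we need. Let $F$ be the distribution function of $L$ under $P_0^*$, and put $v(\ell,w)=F(\ell-)+w\{F(\ell)-F(\ell-)\}$. For measurable $Y:\cX\to[0,\infty)$, let $q_Y$ be its left-continuous quantile function under $P_0^*$, extended to $0$ and $1$ by one-sided limits. Define
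\[
\sR Y(\ell)=\int_0^1q_Y(v(\ell,w))\,dw,\qquad \ell\in[0,\infty).
\]

\begin{lemma}\label{lem:R}
\begin{itemize}
\item[(a)] $\sR Y$ is non-decreasing and $\EE_0[\sR Y(L)]=\EE_0[Y]$. It is finite everywhere if $Y$ is bounded, or if $L$ is not $P_0^*$-essentially bounded.
\item[(b)] $\sR$ fixes constants. If $Y,Y'$ are bounded and $s\le Y-Y'\le s'$ for constants $s,s'$, then $s\le\sR Y-\sR Y'\le s'$.
\item[(c)] Suppose $Y\ge z$ and $\sR Y$ is finite. Then $\sR Y\ge z$, and $\EE_1[H(\sR Y(L))]\ge\EE_1[H(Y)]$ for every concave non-decreasing $H:[z,\infty)\to[-\infty,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi$ be uniform on $(0,1)$ and independent of $X$, and put $V=v(L,\xi)$. Under $P_0^*$, the variable $V$ is uniform and $L=q_L(V)$ almost surely \citep{ruschendorf}. So $q_Y(V)$ has the law of $Y$. Also $v$ is non-decreasing in $\ell$, and $v(\ell,w)\le F(\ell)<1$ if $L$ is not essentially bounded. This proves (a). Part (b) holds because quantiles preserve order and commute with adding constants.

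For (c), note first that $q_Y\ge z$. Up to a null set, the event $\{q_Y(V)>y\}$ has the form $\{V>u\}$, and it has the same $P_0^*$-probability as $\{Y>y\}$. Since $L$ is a non-decreasing function of $V$, the Neyman--Pearson lemma gives $P_1^*(q_Y(V)>y)\ge P_1^*(Y>y)$. Hence $\EE_1[H(q_Y(V))]\ge\EE_1[H(Y)]$. Jensen's inequality in $\xi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
\textbf{Step 1: Reduction to conditional means.}
Put $Y(x)=g(K_x)$. Then $\EE_0[Y]\le1$, so $z_\cM\le1$. Redefine $Y=1$ on the $P_0^*$-null set where it is infinite. By \eqref{eq:frontier}, $\EE_1[\log E]\le\EE_1[H(Y)]$. We will find a non-decreasing $\psi:[0,\infty)\to[z_\cM,\infty)$ with
\begin{equation}\label{eq:psi}
\EE_0[\psi(L)]\le1,\qquad\EE_1[H(\psi(L))]\ge\EE_1[H(Y)].
\end{equation}
If $\EE_1[H(Y)]=-\infty$, take $\psi\equiv1$. If $L$ is not essentially bounded, take $\psi=\sR Y$ and use Lemma~\ref{lem:R}.

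\textbf{Step 2: The remaining case.}
Suppose $\EE_1[H(Y)]>-\infty$ and $L\le\bar\ell<\infty$ almost surely under $P_0^*$. We first make $Y$ bounded, so that its rearrangement is finite. The function $H$ is finite on a half-line. Its right derivative $H'$ decreases to zero, because $H$ is concave, non-decreasing and at most $\log$. Set
\[
\delta_n=\EE_0[(Y-n)^+]\le1,\qquad Y_n=(Y\wedge n)+\delta_n .
\]
Then $\EE_0[Y_n]=\EE_0[Y]$. For large $n$, concavity gives, $P_1^*$-almost surely,
\[
H(Y_n)\ge H(Y)-H'(n)(Y-n)^++\delta_nH'(Y+1).
\]
Since $\EE_1[(Y-n)^+]\le\bar\ell\delta_n$, we get
\[
\EE_1[H(Y_n)]\ge\EE_1[H(Y)]+\delta_n\big\{\EE_1[H'(Y+1)]-\bar\ell H'(n)\big\}.
\]
Either $H'$ eventually vanishes, or it is everywhere positive. In both cases the term in braces is nonnegative for large $n$. For such $n$, the function $\psi=\sR Y_n$ satisfies \eqref{eq:psi}.

\textbf{Step 3: Parts (i) and (ii).}
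The statistic $E'$ has its conditional laws in $\cM$. Its conditional mean is at most $\psi(L)$, and its conditional expected logarithm is $H(\psi(L))$. Both $\psi$ and $H\circ\psi$ are non-decreasing. By \eqref{eq:dom}, for all $P\in\cP_0$ and $Q\in\cP_1$,
\[
\EE_P[E']\le\EE_0[\psi(L)]\le1,\qquad\EE_Q[\log E']\ge\EE_1[H(\psi(L))]=\EE_1[\log E'].
\]
With \eqref{eq:psi}, this proves (i) and the inequality ``$\ge$'' in (ii). The reverse inequality holds because $P_0^*\in\cP_0$ and $P_1^*\in\cP_1$.

\textbf{Step 4: Part (iii).}
Let $\Gamma$ be the common value. If $\Gamma=-\infty$, any e-variable produced by (i) attains it. Otherwise, take a maximizing sequence of the form in (i), with menus $\cM_n$, functions $\psi_n$, and conditional laws $\rho^n_\ell$ given $L=\ell$. The nonempty closed subsets of $\Delta$ form a compact space in the Hausdorff metric. By this and Helly's selection theorem, we may assume that $\cM_n\to\cM\in\fM$ and that $\psi_n\to\psi$ pointwise, with $\psi$ taking values in $[0,\infty]$. Fatou's lemma gives $\EE_0[\psi(L)]\le1$.

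If $\psi(\ell)<\infty$, every limit point $\rho$ of $(\rho^n_\ell)_n$ lies in $\cM$ and has $g(\rho)\le\psi(\ell)$. Thus $\psi(\ell)\ge z_\cM$. Let $H$ and $\rho_z$ now refer to this menu. Lemma~\ref{lem:frontier} gives $\limsup_nh(\rho^n_\ell)\le H(\psi(\ell))$.

The variables $Z_n=h(\rho^n_L)-\log L$ satisfy $\EE_1[e^{Z_n}]\le\EE_1[\psi_n(L)/L]\le1$. So their positive parts are uniformly integrable under $P_1^*$. As $\log L$ is $P_1^*$-integrable, the reverse Fatou lemma yields $\Gamma\le\EE_1[H(\psi(L))]$. Use the law $\rho_{\psi(L(x))}$ where $\psi(L(x))<\infty$, and a fixed element of $\cM$ elsewhere. This statistic is optimal for the pair. Applying (i) to it proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
Let $\fM$ be the closed menu constraint given by the same privacy bounds and, if present, the bound $k$. The constant $1$ obeys it. Let $\Gamma$ be the value in Theorem~\ref{thm:menu}(ii).

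For $R\in\mathcal D$, evaluate $d(P_1^*R)/d(P_0^*R)$ at the output of $R$. By the data processing inequality, the resulting statistic belongs to $\cE_\fM(\{P_0^*\})$. Hence $\kl(P_1^*R\|P_0^*R)\le\Gamma$.

Conversely, the kernel $K$ of any $E\in\cE_\fM(\cP_0)$ is itself a mechanism in $\mathcal D$. Gibbs' inequality gives $\EE_Q[\log E]\le\kl(QK\|PK)$ for all $P\in\cP_0$ and $Q\in\cP_1$. Therefore
\[
\Gamma\le\sup_R\inf_{P,Q}\kl(QR\|PR)\le\sup_R\kl(P_1^*R\|P_0^*R)\le\Gamma .
\]
The kernel of the optimizer in Theorem~\ref{thm:menu}(iii) attains both suprema.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:integral}}

\begin{proof}[Proof of Theorem~\ref{thm:rearr}]
\textbf{Step 1: Construction.}
For $r\ge0$ put $Y_r(x)=K_x((r,\infty])$. By Lemma~\ref{lem:R}(b), $\sR Y_r(\ell)$ lies in $[0,1]$ and is non-increasing in $r$. So $G_\ell(s)=\lim_{r\downarrow s}\sR Y_r(\ell)$ is non-increasing and right-continuous in $s$. There is thus a unique $M_\ell\in\Delta$ with $M_\ell((s,\infty])=G_\ell(s)$ for all $s\ge0$. Since $G_\ell(s)$ is non-decreasing in $\ell$, the map $\ell\mapsto M_\ell$ is a stochastically non-decreasing Markov kernel. Let $E^\uparrow$ have conditional laws $M_{L(x)}$.

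By Lemma~\ref{lem:R}(a), Lemma~\ref{lem:R}(c) with $H$ the identity, and monotone convergence,
\[
\EE_0[G_L(s)]=P_0^*(E>s),\qquad\EE_1[G_L(s)]\ge P_1^*(E>s).
\]
Now \eqref{eq:dom} gives (i).

\textbf{Step 2: The constraints.}
Let $I$ be one of the intervals $[0,s]$, $(s,s']$ or $(s,\infty]$, with $s,s'$ finite. Let $I_\eta$ be obtained by increasing $s$ and $s'$ by $\eta>0$. Then $K_x(I_\eta)$ equals, respectively,
\[
1-Y_{s+\eta}(x),\qquad Y_{s+\eta}(x)-Y_{s'+\eta}(x),\qquad Y_{s+\eta}(x).
\]
Let $N_{\ell,\eta}$ be the same expression with each $Y_r(x)$ replaced by $\sR Y_r(\ell)$. Then $N_{\ell,\eta}\to M_\ell(I)$ as $\eta\downarrow0$, and Lemma~\ref{lem:R}(b) gives
\[
\inf_xK_x(I_\eta)\le N_{\ell,\eta}\le\sup_xK_x(I_\eta).
\]
If $E$ is $\varepsilon$-LDP, the supremum is at most $e^\varepsilon$ times the infimum. So $M_\ell(I)\le e^\varepsilon M_{\ell'}(I)$ for all $\ell,\ell'$. Finite disjoint unions of these intervals form an algebra generating the Borel sets. The monotone class theorem extends the inequality to all Borel sets, proving (ii).

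Suppose $E$ takes values in a closed set $C$. The complement of $C$ is a countable union of intervals $I$ as above whose closures miss $C$. For each of them, $I_\eta$ misses $C$ when $\eta$ is small, so $M_\ell(I)=0$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integral}]
Let $E\in\cE'(\{P_0^*\},\{P_1^*\})$. Integrals of non-decreasing functions respect stochastic order. So Theorem~\ref{thm:rearr} shows that $E^\uparrow\in\cE'(\cP_0,\cP_1)$ and that $\EE_Q[U(E^\uparrow)]\ge\EE_1[U(E)]$ for all $Q\in\cP_1$. This gives ``$\ge$'' in \eqref{eq:value}. The reverse inequality holds because $P_0^*\in\cP_0$ and $P_1^*\in\cP_1$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
Sufficiency is Corollary~\ref{cor:integral}. Suppose $\phi$ is not non-decreasing. By convexity, there are $0<y_1<y_2<1$ with $\phi(y_1)>\phi(y_2)$. Put $y_3=3-y_1-y_2$, and let $s_i$ be a subgradient of $\phi$ at $y_i$. Let $P_0^*$ be uniform on $\{1,2,3\}$, and set
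\[
\lambda=1-\frac\gamma3\sum_iy_is_i,\qquad L(i)=y_i(\lambda+\gamma s_i),\qquad C=\frac13\sum_i\phi(y_i).
\]
Then $\EE_0[L]=1$. For small $\gamma>0$ we have $\lambda>0$ and $0<L(1)<L(2)<L(3)$. Define $dP_1^*=L\,dP_0^*$ and $P=(2/3,0,1/3)$. Then $(P_0^*,P_1^*)$ is an LFD pair for $\cP_0=\{P_0^*,P\}$ and $\cP_1=\{P_1^*\}$.

By Jensen's inequality, it suffices to consider nonrandomized e-variables on both sides of \eqref{eq:value}. The point $y_i$ is the unique maximizer of the strictly concave function $y\mapsto L(i)\log y-\lambda y-\gamma\phi(y)$. The statistic $E^*(i)=y_i$ meets both constraints under $P_0^*$ with equality. So $E^*$ is the unique optimizer for the pair. It is infeasible for $\cP_0$, because
\[
\EE_P[\phi(E^*)]=C+\tfrac13\{\phi(y_1)-\phi(y_2)\}>C .
\]
The feasible e-variables for $\cP_0$ with nonnegative growth form a compact subset of $(0,3]^3$. This set contains the constant $1$, since $\phi(1)\le C$. The left side of \eqref{eq:value} is therefore attained at a point other than $E^*$, and is strictly smaller than the right side.
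\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:converse}}

We work with laws of $L$. Let $\cA$ and $\cB$ be the closed convex hulls in $\Delta$ of the laws of $L$ under $\cP_0$ and under $\cP_1$. Both are compact. For continuous $f:[0,\infty]\to\mathbb R$,
\begin{equation}\label{eq:hull}
\sup_{P\in\cP_0}\EE_P[f(L)]=\max_{\mu\in\cA}\int f\,d\mu,\qquad
\inf_{Q\in\cP_1}\EE_Q[f(L)]=\min_{\nu\in\cB}\int f\,d\nu .
\end{equation}
Write
\[
S_\mu(t)=\mu((t,\infty]),\qquad\alpha(t)=\sup_{\mu\in\cA}S_\mu(t),\qquad\beta(t)=\sup_{\nu\in\cB}\nu([0,t]).
\]
A \emph{window} is a pair $(a,b)$ with $0<a<b<\infty$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int[t]_a^b\,\mu(dt)=a+\int_a^bS_\mu(t)\,dt,\qquad
\int\log[t]_a^b\,\nu(dt)=\log b-\int_a^b\nu([0,t])\,\frac{dt}t .
\end{equation}
Call $\mu\in\cA$ \emph{extremal} for the window if it maximizes the first quantity. Call $\nu\in\cB$ extremal if it minimizes the second. Extremal laws exist by compactness.

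\begin{lemma}\label{lem:window}
Assume (b) of Theorem~\ref{thm:iff}. For every window $(a,b)$ there are extremal $\mu,\nu$ such that the signed measure $\nu(dt)-t\,\mu(dt)$ is nonnegative on $(a,b]$ or nonpositive on $[a,b)$.
\end{lemma}

\begin{proof}
Put $A(a,b)=\max_{\mu\in\cA}(b-a)^{-1}\int_a^bS_\mu(t)\,dt$. This is a continuous function of the window, with values in $[0,1]$.

Call a window \emph{balanced} if there are extremal $\mu,\nu$ and $\theta\in[0,1]$ such that
\begin{equation}\label{eq:balanced}
(1-\theta)\,\nu(dt)-\theta\,[t]_a^b\,\mu(dt)\quad\text{is nonpositive on $[0,b)$ and nonnegative on $(a,\infty]$.}
\end{equation}
A balanced window satisfies the lemma: the first alternative holds if $\theta\ge1/2$, and the second if $\theta\le1/2$.

Call a window \emph{flat} if some $\mu\in\cA$ has $S_\mu=A(a,b)$ on $[a,b)$, and in addition $\alpha=A(a,b)$ on $(b-\delta,b)$ for some $\delta>0$.

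\textbf{Step 1: Optimal clipping implies balance.}
Suppose $0<A(a,b)<1$. Set
\[
\Lambda=a+(b-a)A(a,b),\qquad c_1=a/\Lambda,\qquad c_2=b/\Lambda,\qquad f_0(t)=[t]_a^b/\Lambda=[t/\Lambda]_{c_1}^{c_2}.
\]
Then $c_1<1<c_2$ and $\max_\cA\int f_0\,d\mu=1$. We show that the window is balanced if $f_0(L)$ is optimal among $[c_1,c_2]$-valued e-variables.

Let $G=\min_\cB\int\log f_0\,d\nu$. For continuous $f:[0,\infty]\to[c_1,c_2]$, $w\in[0,1]$, $\mu\in\cA$ and $\nu\in\cB$, consider
\[
\Xi=(1-w)\int(\log f-G)\,d\nu+w\int(1-f)\,d\mu .
\]
This is concave and norm-continuous in $f$. It is affine and continuous in the pair $((1-w)\nu,w\mu)$, which ranges over a compact convex set. For each $f$, its minimum over that set is at most zero. Indeed, by \eqref{eq:hull} we can take $w=1$ if $f(L)$ is not an e-variable, and $w=0$ if it is, using the optimality of $f_0(L)$. By the minimax theorem \citep{sion}, there is a single $(w,\mu,\nu)$ with $\Xi\le0$ for every $f$.

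At $f=f_0$ both terms of $\Xi$ are nonnegative. So both vanish, and $f_0$ maximizes $\Xi$. Thus $\nu$ is extremal if $w<1$, and $\mu$ is extremal if $w>0$. A law with weight zero can be replaced by an extremal one.

For continuous $\zeta:[0,\infty]\to[0,1]$, differentiate $\Xi$ at $f_0$ in the feasible directions $\zeta\,(c_2-f_0)$ and $-\zeta\,(f_0-c_1)$. This shows that $(1-w)f_0^{-1}\nu-w\mu$ is nonpositive on $\{f_0<c_2\}=[0,b)$ and nonnegative on $\{f_0>c_1\}=(a,\infty]$. Multiplying by $f_0/(1-w+w/\Lambda)$ gives \eqref{eq:balanced}.

\textbf{Step 2: Every window is balanced or flat.}
If $A(a,b)=0$, every $S_\mu$ vanishes on $[a,b)$. If $A(a,b)=1$, an extremal $\mu$ has $S_\mu=1$ on $[0,b)$. In both cases the window is flat.

Otherwise use the notation of Step~1. Let $f_1(t)=[t/\lambda]_{c_1}^{c_2}$ give the optimal e-variable provided by (b). If $\lambda\ge\Lambda$, then $f_0\ge f_1$. So $f_0(L)$ is optimal too, and the window is balanced.

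Suppose $\kappa=\lambda/\Lambda<1$. Then $f_1(t)=[t]_{\kappa a}^{\kappa b}/\lambda$. Since $f_1(L)$ is an e-variable, \eqref{eq:fubini} gives $A(\kappa a,\kappa b)\le A(a,b)$. Let $\mu$ be extremal for $(a,b)$. Then $\int f_1\,d\mu\le1=\int f_0\,d\mu$. But $f_1\ge f_0$, with strict inequality on the interval $(\kappa a,b)$. So $\mu$ gives no mass to this interval, and $S_\mu=A(a,b)$ on $[\kappa a,b)$. For $t\in[\kappa b,b)$, monotonicity of survival functions now gives
\[
A(a,b)=S_\mu(t)\le\alpha(t)\le A(\kappa a,\kappa b)\le A(a,b).
\]
Hence the window is flat.

\textbf{Step 3: Approximation from the right.}
Fix $(a,b)$. Suppose first that there are balanced windows $(a,b_n)$ with $b_n\downarrow b$. Along a subsequence, the associated $(\mu_n,\nu_n,\theta_n)$ converge. The clipping functions and their logarithms converge uniformly, so the limiting laws are extremal for $(a,b)$. The sign conditions pass to the limit on the sets $[0,b)$ and $(a,\infty]$, which are open in $[0,\infty]$. So $(a,b)$ is balanced.

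Otherwise there is $b_1>b$ such that $(a,b')$ is flat for every $b'\in(b,b_1]$. For such $b'$ we have $A(a,b')=\alpha(b'-)$, and $\alpha$ is constant immediately to the left of $b'$. So the continuous function $A(a,\cdot)$ is constant immediately to the left of every point of $(b,b_1]$. It is therefore constant on $[b,b_1]$.

Flatness of $(a,b_1)$ now gives $\mu\in\cA$ with $S_\mu=A(a,b)$ on $[a,b_1)$. This $\mu$ is extremal for $(a,b)$ and has no mass on $(a,b]$. With any extremal $\nu$, the first alternative of the lemma holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
For completeness, we recall why (a) implies (b). Since $L>0$ almost surely under $P_0^*$, the continuous function $\lambda\mapsto\EE_0\big[[L/\lambda]_{c_1}^{c_2}\big]$ has limits $c_2$ at zero and $c_1$ at infinity. Choose $\lambda$ at which it equals one. The value $[\ell/\lambda]_{c_1}^{c_2}$ maximizes $\ell\log y-\lambda y$ over $y\in[c_1,c_2]$. So $[L/\lambda]_{c_1}^{c_2}$ is optimal for the pair. By \eqref{eq:dom}, it is valid and optimal for the composite problem.

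Now assume (b). For $t>0$, $\mu\in\cA$ and $\nu\in\cB$, define
\[
\Psi_{\mu,\nu}(t)=\nu([0,t])+tS_\mu(t)-\int_0^t\alpha(s)\,ds,
\qquad
\Phi(t)=\sup_{\mu,\nu}\Psi_{\mu,\nu}(t)=\beta(t)-\int_0^t\{\alpha(s)-\alpha(t)\}\,ds .
\]
Each $\Psi_{\mu,\nu}$ is right-continuous with left limits. Since $\alpha$ is non-increasing, $\Phi\le\beta\le1$. Steps~1 to~3 show that $\Phi\le0$.

\textbf{Step 1: Behavior at zero and infinity.}
Apply (b) with $c_1=1/2$. Validity and \eqref{eq:hull} give $\alpha(\lambda c_2)\le1/c_2$. As $c_2$ can be arbitrarily large, $\alpha(t)\to0$ when $t\to\infty$.

The constant $1$ is a competitor, so the optimal growth rate is nonnegative. By \eqref{eq:hull}, this gives $\beta(\lambda/2)\log2\le\log c_2$. As $c_2$ can be arbitrarily close to one, $\beta(t)\to0$ when $t\downarrow0$.

For $t\ge T$ we have $\Phi(t)\le1-\int_0^TP_0^*(L>s)\,ds+T\alpha(t)$. Let $t\to\infty$ and then $T\to\infty$, and use $\EE_0[L]=1$. Together with $\Phi\le\beta$, this yields
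\begin{equation}\label{eq:boundary}
\limsup_{t\downarrow0}\Phi(t)\le0,\qquad\limsup_{t\to\infty}\Phi(t)\le0 .
\end{equation}

\textbf{Step 2: Enlarging a window.}
Suppose, for a contradiction, that $m=\sup_{t>0}\Phi(t)>0$. Put $W_{\mu,\nu}=m-\Psi_{\mu,\nu}$. Since $W_{\mu,\nu}\ge\Phi-\Psi_{\mu,\nu}$,
\begin{equation}\label{eq:W}
0\le t\{\alpha(t)-S_\mu(t)\}\le W_{\mu,\nu}(t)\le1+t .
\end{equation}
For a window, define its width $d=\log(b/a)$ and
\[
Z(a,b)=\inf_{\mu\in\cA,\,\nu\in\cB}\int_a^bW_{\mu,\nu}(t)\,\frac{dt}t .
\]
By \eqref{eq:W}, $Z$ is continuous. By \eqref{eq:fubini}, the infimum is attained by any extremal $\mu,\nu$. We claim that at least one of the enlargements $(a_s,b_s)=(a,be^s)$ and $(a_s,b_s)=(ae^{-s},b)$ satisfies
\begin{equation}\label{eq:enlarge}
Z(a_s,b_s)\le Z(a,b)+s\Big(\frac1d+1\Big)Z(a,b)+o(s)\qquad\text{as }s\downarrow0 .
\end{equation}
Take $\mu,\nu$ from Lemma~\ref{lem:window}. Write $W=W_{\mu,\nu}$, $Z=Z(a,b)$ and $\sigma(dt)=\nu(dt)-t\,\mu(dt)$. Integration by parts gives, for $0<t\le t'<\infty$,
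\begin{equation}\label{eq:parts}
W(t')-W(t)=-\sigma((t,t'])+\int_t^{t'}\{\alpha(r)-S_\mu(r)\}\,dr .
\end{equation}
By \eqref{eq:W}, the last integral lies in $[0,Z]$ whenever $a\le t\le t'\le b$.

Suppose $\sigma$ is nonnegative on $(a,b]$. Then $W(b)\le W(t)+Z$ for all $t\in[a,b]$. Averaging against $dt/t$ gives $W(b)\le Z/d+Z$. Using the same $\mu,\nu$ on the larger window, right-continuity gives $Z(a,be^s)\le Z+sW(b)+o(s)$.

Suppose instead that $\sigma$ is nonpositive on $[a,b)$. Letting $t\uparrow a$ in \eqref{eq:parts} shows that $W(a-)\le W(t')$ for all $t'\in[a,b)$. So $W(a-)\le Z/d$. Also $Z(ae^{-s},b)\le Z+sW(a-)+o(s)$. This proves \eqref{eq:enlarge} in both cases.

\textbf{Step 3: The maximum principle.}
By \eqref{eq:boundary}, there are $0<r_1<r_2<\infty$ with $\Phi\le m/2$ outside $[r_1,r_2]$. So every $W_{\mu,\nu}$ is at least $m/2$ there. Set
\[
\bar d=2\log(r_2/r_1),\qquad\eta=\frac{m e^{-\bar d}}8,\qquad J(a,b)=\frac{Z(a,b)}{d\,e^{d}}-\eta\,\frac d{\bar d}.
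\]
If $d=\bar d$, or if $[a,b]$ misses $[r_1,r_2]$, then at least half of the $dt/t$-measure of $[a,b]$ lies outside $[r_1,r_2]$. Such windows have $Z(a,b)\ge md/4$. Those with $d\le\bar d$ therefore have $J\ge2\eta-\eta=\eta$.

On the other hand, the definition of $m$ provides $t_0,\mu,\nu$ with $W_{\mu,\nu}(t_0)<\eta$. By right-continuity, some window $(t_0,t_0e^{d_0})$ with $0<d_0<\bar d$ has $J<\eta$.

The windows with $d_0\le d\le\bar d$ for which $[a,b]$ meets $[r_1,r_2]$ form a compact set. It follows that $J$ attains its minimum over all windows with $d_0\le d\le\bar d$, and that a minimizer $(a,b)$ has $d<\bar d$. Apply \eqref{eq:enlarge} at this window. The logarithmic derivative of $de^d$ is $1/d+1$, so
\[
J(a_s,b_s)\le J(a,b)-\eta s/\bar d+o(s).
\]
For small $s>0$ this contradicts minimality. Hence $\Phi\le0$.

\textbf{Step 4: Least favorability.}
Put $u_0(t)=\alpha(t)-P_0^*(L>t)$ and $u_1(t)=\beta(t)-P_1^*(L\le t)$. Both are nonnegative. We have
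\[
P_1^*(L\le t)+tP_0^*(L>t)=\EE_0[L\wedge t]=\int_0^tP_0^*(L>s)\,ds .
\]
So the inequality $\Phi\le0$ reads
\begin{equation}\label{eq:gronwall}
u_1(t)+tu_0(t)\le I(t):=\int_0^tu_0(s)\,ds\qquad\text{for all }t>0 .
\end{equation}
The function $I(t)/t$ is locally absolutely continuous on $(0,\infty)$, with derivative $\{tu_0(t)-I(t)\}/t^2\le0$ almost everywhere. It is therefore non-increasing. Moreover, $0\le I(t)/t\le P_0^*(L\le t)$. As $t\downarrow0$, the upper bound tends to $P_0^*(L=0)$, which is zero by mutual absolute continuity. Hence $I\equiv0$.

Now \eqref{eq:gronwall} gives $u_0(t)=u_1(t)=0$ for all $t>0$. These are the inequalities defining an LFD pair. The case $t=0$ follows by right-continuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
If an LFD pair exists, take $T$ to be its likelihood ratio. Conversely, suppose $T$ exists. Let $(P_0^*,P_1^*)$ minimize $\kl(Q\|P)$ over $P\in\cP_0$ and $Q\in\cP_1$, and let $L$ be its likelihood ratio. Directional derivatives at the minimizer give $\EE_P[L]\le1$ for $P\in\cP_0$, and $\EE_Q[\log L]\ge\EE_1[\log L]$ for $Q\in\cP_1$. Also, $L$ is the only maximizer of $\EE_1[\log E]$ subject to $\EE_0[E]\le1$. So $L$ is the unique GROW e-variable, as in \citet{ghk}.

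Choose $0<c_1<\min L$ and $c_2>\max L$. Then the optimal clipped multiple $[T/\lambda]_{c_1}^{c_2}$ equals $L$, which forces $T=\lambda L$. So $L$ satisfies (b), and Theorem~\ref{thm:iff} applies.
\end{proof}

\section{Two counterexamples}\label{app:examples}

\begin{proposition}\label{prop:zero}
On $\{0,1,2\}$, let $P_0^*$ be uniform and $P_1^*=(0,1/3,2/3)$, so that $L(x)=x$. For $\cP_0=\{P_0^*,\delta_1\}$ and $\cP_1=\{P_1^*\}$, condition (b) of Theorem~\ref{thm:iff} holds and condition (a) fails.
\end{proposition}
\begin{proof}
Condition (a) fails because $\delta_1(L>0)=1>2/3=P_0^*(L>0)$.

If $c_1+c_2\le2$, then $[L]_{c_1}^{c_2}=(c_1,1,c_2)$ is an e-variable. It is optimal because every competitor has $E(1)\le1$ and $E(2)\le c_2$.

If $c_1+c_2>2$, then $[L]_{c_1}^{c_2}$ has $P_0^*$-mean greater than one. So $[L/\lambda]_{c_1}^{c_2}$ has $P_0^*$-mean one for some $\lambda>1$. This statistic maximizes $L\log y-\lambda y$ pointwise over $y\in[c_1,c_2]$, so it is optimal for the pair. Its value at $x=1$ is less than one. It is therefore valid, and hence optimal, for $\cP_0$.
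\end{proof}

\begin{proposition}\label{prop:mix}
There is a problem with an LFD pair in which \eqref{eq:value}, with $U=\log$, fails for the combination of a single menu and a second-moment bound under the null.
\end{proposition}
\begin{proof}
On $\{0,1\}$, let $P_0^*=(1/2,1/2)$ and $P_1^*=(1/4,3/4)$. This is an LFD pair for $\cP_0=\{P_0^*,\delta_0\}$ and $\cP_1=\{P_1^*\}$. Let $\rho$ be a finitely supported law on $(0,\infty)$ with mean $1/2$ and second moment $3$. Take as menu the segment between $\rho$ and $\delta_{3/2}$, and impose $\EE_P[E^2]\le21/8$ under the null.

Write $K_x=(1-w_x)\rho+w_x\delta_{3/2}$. Validity under $P_0^*$ means $w_0+w_1\le1$. The growth rate is a strictly increasing function of $w_0+3w_1$. The choice $(w_0,w_1)=(0,1)$ has second moment $21/8$ under $P_0^*$, so it is the unique optimizer for the pair. Under $\delta_0$ its second moment is $3$, so it is infeasible for $\cP_0$. The feasible set of weights is compact, so the composite value is strictly smaller.
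\end{proof}

\end{document}
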